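# CHOOSING THE REGULARIZATION PARAMETER ON STOCHASTIC PROCESSES WHEN ONLY THE ERROR COVARIANCE IS KNOWN

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The mean function of a stochastic process is estimated when the error covariance is known, and risks are maximized over all error laws with that covariance. For a linear functional under squared error, every estimator is matched or improved, on all smoothness balls at once, by the method of regularization with a nonrandom parameter (limiting values included). In this sense cross-validation can gain nothing. If errors are measured by a quantile, a data-driven parameter does help, and the discrepancy principle in a suitable Hilbert–Schmidt norm matches every nonrandomized estimator within a factor 4. For Sobolev ellipsoids in the sequence model, the price of adaptation in quantiles is logarithmic, and its exact constant is found. The rate losses already occur for single, completely known error processes.

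KEY WORDS AND PHRASES: Adaptation, complete class, cross-validation, discrepancy principle, Gauss–Markov theorem, method of regularization, smoothing splines.

## 1 Introduction

Let $Y=Af+\sigma\varepsilon$ be observed, where $\varepsilon$ is a centered process with known covariance kernel $K$, and let the roughness of $f$ be measured by $\|Tf\|$, for instance $\|Tf\|^2=\int f''^2$. The method of regularization (MOR) minimizes

$$\lambda\|Tf\|^2+(Af,Af)_K-2(Af,Y)_K. \tag{1.1}$$

Extending work of Speckman (1979), Li (1981) proved that the choice $\lambda=\sigma^2/\delta^2$ gives the minimax *linear* estimator of any bounded linear functional over the ball $\|Tf\|\le\delta$. His theorem uses only the first two moments of $\varepsilon$. Since $\delta$ is seldom known, he asked how cross-validation could be applied to (1.1).

For Gaussian errors much is now known. Nonlinear estimators improve on the MOR (Sacks and Strawderman (1982)), but by a factor of at most 1.25 (Ibragimov and Khasminskii (1984), Donoho (1994)). Under global quadratic loss the smoothing parameter can be learned at asymptotically no cost (Efromovich and Pinsker (1984), Li (1986), Cavalier et al. (2002), Bellec and Yang (2020)). For the value at a point the cost is logarithmic (Lepskii (1990), Brown and Low (1996)). There are extensions to independent errors with higher moments (Baraud (2000)) and to dependent errors (Krivobokova et al. (2018)). All results on adaptation at optimal rates that we know of assume more about the errors than their covariance.

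We answer Li's question in the model in which he proved his theorem. The covariance and $\sigma$ are known, and the maximum risk is taken over all pairs consisting of a mean function and an error law with that covariance.

The first result, Theorem 2.1, is exact. *For any estimator of a linear functional there is one nonrandom $\lambda\in[0,\infty]$ for which the MOR has no larger maximum mean squared error on the ball $\|Tf\|\le\delta$, for every $\delta>0$ simultaneously.* Thus the word "linear" can be removed from Li's theorem, and no data-driven rule produces a curve of maximum risks that a fixed $\lambda$ cannot match. Unlike recent Gauss–Markov theorems for nonlinear estimators (Hansen (2022); see also Portnoy (2022)), this does not assume unbiasedness.

The answer changes if we ask only for an error bound holding with probability $1-\alpha$. Theorem 2.2 shows, for any norm loss, that *every nonrandomized estimator is matched within a factor 4, on all balls at once, by the MOR in a suitable Hilbert–Schmidt norm, tuned by the discrepancy principle.* Li used the Hilbert–Schmidt condition to ensure that (1.1) has a solution. Here it describes what adaptation can achieve. Theorem 2.3 gives analogues of both results in the sequence model for all solid parameter sets at once.

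Theorem 2.4 then finds the price of adaptation in quantiles over Sobolev ellipsoids of unknown radius or smoothness. The variance $\sigma^2$ is in effect replaced by $\sigma^2\log(\sigma^{-2})/\alpha$, and the constant is sharp. Theorem 2.5 shows that the losses in rate, polynomial in mean square and logarithmic in probability, each occur for one fixed error process whose law is known.

Several tools are borrowed. Laws on whose support every estimator is linear go back to Hodges and Lehmann (1950). One-dimensional subfamilies and hyperrectangles are used as in Donoho (1994) and Donoho, Liu and MacGibbon (1990). Lemma 2.2 is a form of the duality behind sharp Chebyshev inequalities (Marshall and Olkin (1960)), and exchanging signal and noise is a familiar device. The discrepancy principle is due to Morozov (1966), with weighted versions for random noise in Blanchard and Mathé (2012). Its basic error bounds are standard. What is new is that no other procedure does essentially better.

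## 2 Main Results

Assume that the reproducing kernel Hilbert space $H_3$ of the errors is separable. Using an orthonormal basis $\{\phi_i\}$, identify $H_3$ with the space of square summable sequences and put $Y_i=(\phi_i,Y)_K$. The model becomes

$$Y_i=(Af)_i+\sigma\varepsilon_i,\qquad E\varepsilon_i=0,\qquad E\varepsilon_i\varepsilon_j=1\{i=j\}. \tag{2.1}$$

Every such sequence $\{\varepsilon_i\}$ comes from an error process with kernel $K$, namely $\sum\varepsilon_i\phi_i$. Here $\sigma>0$ is known, and $A$ is a linear map into $H_3$ from a vector space $H_1$ with a seminorm $p$. The setting of Li (1981) is the following case.

(2.2) $H_1$ is a separable Hilbert space, $A$ is bounded, and $p(f)=\|Tf\|$, where $T$ is a bounded linear map onto a Hilbert space. The null space of $T$ is finite dimensional and meets that of $A$ only at $0$.

Estimators are Borel functions of $Y$. Series such as $\langle e,Y\rangle=\sum e_iY_i$ are summed along a subsequence that converges almost surely. It can be chosen without knowing the error law.

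In lower bounds over all laws in (2.1) we use the following fact.

(2.3) Any centered, finitely supported law on $H_3$ with covariance $\Sigma\le I$ may be used as the error law.

Indeed, use this law with probability $1-\eta$, and otherwise use a Gaussian sequence with covariance $(I-(1-\eta)\Sigma)/\eta$. The mixture satisfies (2.1). Losses are nonnegative, so we may let $\eta\to0$.

**Lemma 2.1.** *Let $d$ be any real function on the line. For $t>0$ let $G(t)$ be the supremum of $E(d(X)-\theta)^2$ over $\theta=\pm t$ and finitely valued $X$ with mean $\theta$ and variance 1. Then there is a constant $c$ such that*

$$c^2+(1-c)^2t^2\le G(t)\quad\text{for all }t>0. \tag{2.4}$$

Proof. By convexity, replacing $d$ by its odd part does not increase $G$. So let $d$ be odd.

The left side of (2.4) is the risk of $cX$. It equals $(1+t^2)(c-c_t)^2+c_t$, where $c_t=t^2/(1+t^2)$. Hence the set $I_t$ of those $c$ that satisfy (2.4) at a given $t$ is empty, the whole line, or a compact interval centered at $c_t$.

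Suppose that

$$(1+t^2)^{1/2}\le b\le(1+t^2)/t. \tag{2.5}$$

Put mass $\frac12\{(1+t^2)/b^2\pm t/b\}$ at $\pm b$ and the remaining mass at $0$. This law has mean $t$ and variance 1, and $d$ is linear on its support. Therefore (2.5) implies $d(b)/b\in I_t$. In particular, $I_t$ is not empty.

By Helly's theorem on the line, it suffices to show that $I_s$ meets $I_t$ when $s<t$. Take $b=(1+t^2)^{1/2}$, so that $d(b)/b\in I_t$. If $b\le(1+s^2)/s$, this number also belongs to $I_s$.

Now let $b>(1+s^2)/s$, and suppose the intervals are disjoint. Choose $c$ strictly between them. Then $c_s<c<c_t<1$ and $c<d(b)/b$, so $d(b)>cb>s$. Consequently

$$(d(x)-s)^2\ge(cx-s)^2\quad\text{for }x=0,\ s/c,\ b,$$

the first two cases being trivial.

The law on $\{0,s/c\}$ with mean $s$ has second moment $s^2/c<1+s^2$. The law on $\{0,b\}$ with mean $s$ has second moment $sb>1+s^2$. Some mixture of the two has variance 1, and under it the risk of $d$ is at least that of $cX$. Thus $c\in I_s$, a contradiction. □

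Let $\ell$ be a linear functional on $H_1$. For an estimator $\hat\ell$ put

$$R(\delta)=\sup E(\hat\ell(Y)-\ell(f))^2,$$

the supremum being over $p(f)\le\delta$ and all laws in (2.1). For the linear estimator $\langle e,Y\rangle$ this equals

$$\sigma^2\|e\|^2+\delta^2b(e)^2,\qquad b(e)=\sup_{p(f)\le1}|\ell(f)-\langle e,Af\rangle|. \tag{2.6}$$

Under (2.2), with $\ell$ bounded and regarded as an element of $H_1$, Lemma 2.1 and Theorem 2.2 of Li (1981) state the following. The operator $A^*A+\lambda T^*T$ is invertible for $\lambda>0$. The vector

$$e_\lambda=A(A^*A+\lambda T^*T)^{-1}\ell$$

is the unique minimizer of (2.6) when $\lambda=\sigma^2/\delta^2$. Moreover, $\langle e_\lambda,Y\rangle$ is the value of $\ell$ at the solution of (1.1) whenever that solution exists. We write $e_0$ and $e_\infty$ for the limits of $e_\lambda$, when they exist.

**Theorem 2.1.** *Under (2.1), for every estimator $\hat\ell$ there is an $e\in H_3$ such that*

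$$\sigma^2\|e\|^2+\delta^2b(e)^2\le R(\delta)\quad\text{for all }\delta>0.$$

*If (2.2) holds and $\ell$ is bounded, one may take $e=e_\lambda$ for some nonrandom $\lambda\in[0,\infty]$.*

Proof. We may assume that $R(\delta)<\infty$ for some $\delta$. Then

$$C=\{(u,v)\in[0,\infty)^2:\ u^2+\delta^2v^2\le R(\delta)\text{ for all }\delta>0\}$$

is compact and convex, and is closed under decreasing either coordinate. We claim that

$$|\ell(h)|\le\max_{(u,v)\in C}\{u\|Ah\|/\sigma+v\}\quad\text{if }p(h)\le1. \tag{2.7}$$

Let $\ell(h)\ne0$ and $a=\|Ah\|/\sigma$. If $a=0$, the data do not distinguish $\delta h$ from $-\delta h$, so $(0,|\ell(h)|)\in C$.

If $a>0$, consider $f=\theta h/a$ and $Y=XAh/a$, with $X$ as in Lemma 2.1. This is allowed by (2.3). Apply the lemma to $d(x)=a\hat\ell(xAh/a)/\ell(h)$ and take $t=a\delta$. We get a single $c$ with

$$R(\delta)\ge c^2\ell(h)^2/a^2+\delta^2(1-c)^2\ell(h)^2\quad\text{for all }\delta>0.$$

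Thus $(u,v)=(|c\ell(h)|/a,\ |(1-c)\ell(h)|)$ lies in $C$, and $ua+v\ge|\ell(h)|$. This proves (2.7).

Define a seminorm on $H_3\times H_1$ by

$$n(y,f)=\max_{(u,v)\in C}\{u\|y\|/\sigma+vp(f)\}.$$

Applying (2.7) to $f/\kappa$ and letting $\kappa\downarrow p(f)$ gives $|\ell(f)|\le n(Af,f)$. By the Hahn–Banach theorem, the functional $(Af,f)\mapsto\ell(f)$ has an extension dominated by $n$. The extension has the form $\langle e,y\rangle+\ell'(f)$, where $\ell'(f)=\ell(f)-\langle e,Af\rangle$.

Maximizing it over $\|y\|\le\sigma\xi$ and $p(f)\le\zeta$ gives

$$\xi\sigma\|e\|+\zeta b(e)\le\max_{(u,v)\in C}(\xi u+\zeta v)\quad\text{for all }\xi,\zeta>0.$$

By the stated properties of $C$, this means $(\sigma\|e\|,b(e))\in C$, which is the first assertion.

Now assume (2.2). Put $S=A^*A+T^*T$, and let $\nu$ be the spectral measure on $[0,1]$ of $S^{-1/2}A^*AS^{-1/2}$ at the vector $S^{-1/2}\ell$. The family $\{e_\lambda\}$ is isometric to the family of functions $x^{1/2}/(x+\lambda(1-x))$ in $L^2(\nu)$. These are nonincreasing in $\lambda$. Hence $e_\lambda$ is continuous, $e_\infty$ exists, and $e_0$ exists if the family is bounded. Also, $b(\cdot)$ is lower semicontinuous.

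By Li's theorem,

$$\lambda\|e_\lambda\|^2+b(e_\lambda)^2\le\lambda\|e\|^2+b(e)^2. \tag{2.8}$$

So the closed sets $\{\lambda:\|e_\lambda\|\le\|e\|\}$ and $\{\lambda:b(e_\lambda)\le b(e)\}$ cover $(0,\infty)$. If both are nonempty, they have a common point, which is the required $\lambda$. If the second is empty, the family is bounded by $\|e\|$, and letting $\lambda\to0$ in (2.8) shows that $e_0$ works. If the first is empty, dividing (2.8) by $\lambda$ and letting $\lambda\to\infty$ shows that $e_\infty$ works. □

In particular, the MOR with $\lambda=\sigma^2/\delta^2$ is exactly minimax among all estimators. By the uniqueness in Li's theorem, its maximum risk cannot be lowered on any ball without being raised on the ball of radius $\delta$.

**Example 1.** *Spline smoothing with an unknown bound.* Let $f$ belong to the Sobolev space of order $m$ on the line, and let the errors have the covariance of white noise. Take $p(f)=\|f^{(m)}\|_{L^2}$ and $\ell(f)=f(0)$. Minimizing (2.6) frequency by frequency gives the minimax risk

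$$M(\delta)=\frac{\sigma^2}{2\pi}\int\frac{d\omega}{1+\sigma^2\omega^{2m}/\delta^2},$$

which is proportional to $(\delta^2)^\gamma$ with $\gamma=1/(2m)$.

Suppose we know only that $\delta_1\le\delta\le\delta_2$. As a function of $\delta^2$, each risk (2.6) is a line above the concave curve $M$, and every tangent line occurs. The line with the smallest maximum ratio to $M$ is therefore the multiple of the chord that is tangent to $M$. By Theorem 2.1 no nonlinear estimator does better. With $D=\delta_2^2/\delta_1^2$ and $\kappa=(D^\gamma-1)/(D-1)$, this gives

$$\inf_{\hat\ell}\ \sup_{\delta_1\le\delta\le\delta_2}\frac{R(\delta)}{M(\delta)}=\Big(\frac\gamma\kappa\Big)^{\gamma}\Big(\frac{1-\gamma}{1-\kappa}\Big)^{1-\gamma}.$$

For cubic splines ($m=2$) this grows like $0.57(\delta_2/\delta_1)^{3/8}$.

We turn to bounds in probability. Fix $0<\alpha<1$ and put $\tau=\sigma/\sqrt\alpha$. For a nonnegative operator $Q$ of trace 1 on $H_3$, write $\|y\|_Q=\|Q^{1/2}y\|$. Under (2.1) we have $E\|\varepsilon\|_Q^2=1$, so

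$$P\{\|\sigma\varepsilon\|_Q>\tau\}\le\alpha. \tag{2.9}$$

The next lemma is a converse.

**Lemma 2.2.** *Let $F=-F\subset H_3$ have probability at most $\alpha$ under every law in (2.3). Then there is a $Q\ge0$ of trace 1 with $\|y\|_Q^2\ge1/\alpha$ for all $y\in F$. If $F$ is invariant under changes of sign of the coordinates, $Q$ may be taken diagonal.*

Proof. Let $\Sigma=\sum\pi_j\,y_j\otimes y_j$ be a finite convex combination with $y_j\in F$. If its operator norm were below $1/\alpha$, we could choose $\alpha'\in(\alpha,1]$ with $\alpha'\Sigma\le I$. The law with mass $\alpha'\pi_j/2$ at $\pm y_j$ and the rest at $0$ would contradict the hypothesis.

Thus the convex hull of $\{y\otimes y:y\in F\}$ misses the open ball of radius $1/\alpha$ in the space of compact self-adjoint operators. Separation gives a self-adjoint $Q'$ of trace norm 1 with $\langle Q'y,y\rangle\ge1/\alpha$ on $F$. Take $Q=|Q'|$. For the last assertion, average the inequality over independent random signs. □

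Assume (2.2), and let $L$ be a bounded linear map from $H_1$ into a separable Banach space. For an estimator $d(Y)$ of $Lf$ and $\delta\ge0$, let $r(\delta)$ be the least $r\in[0,\infty]$ such that $P\{\|d(Y)-Lf\|>r\}\le\alpha$ for all $\|Tf\|\le\delta$ and all laws in (2.1).

Let $\hat f_Q$ be the solution of least norm of

$$\operatorname{Min}\ \|Tf\|\quad\text{subject to}\quad\|Y-Af\|_Q\le\tau, \tag{2.10}$$

and let it be $0$ if the constraint cannot be met. The minimum is attained because, by Li's Lemma 2.1, $\|Tf\|^2+\|Af\|_Q^2$ defines an equivalent norm on the orthogonal complement of its null space.

When the constraint is strictly feasible and the minimum is positive, $\hat f_Q$ minimizes $\hat\lambda\|Tf\|^2+\|Y-Af\|_Q^2$, with $\hat\lambda$ chosen to make the residual equal to $\tau$. So (2.10) is the MOR for the Hilbert–Schmidt operator $Q^{1/2}A$, tuned by the discrepancy principle.

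**Theorem 2.2.** *Under (2.1) and (2.2), for every estimator $d$ there is a $Q\ge0$ of trace 1 such that*

$$P\{\|L\hat f_Q-Lf\|>4r(\delta)\}\le\alpha$$

*for all $\delta\ge0$, all $\|Tf\|\le\delta$ and all laws in (2.1).*

Proof. By (2.3) the error $\varepsilon=0$ is allowed. Since $\alpha<1$, it follows that $\|d(Af)-Lf\|\le r(\|Tf\|)$ for every $f$. Let

$$F=\{Af/\sigma:\ \|Lf\|>r(\|Tf\|)+r(0)\}.$$

Then $\|d(\sigma y)\|>r(0)$ for $y\in F$. The definition of $r(0)$, applied at $f=0$, shows that $F$ satisfies the hypothesis of Lemma 2.2. For the resulting $Q$,

$$\|Lh\|\le r(\delta)+r(0)\quad\text{if }\|Th\|\le\delta\text{ and }\|Ah\|_Q\le\tau. \tag{2.11}$$

The case $\|Ah\|_Q=\tau$ follows by shrinking $h$ slightly.

On the event $\|\sigma\varepsilon\|_Q\le\tau$, the true $f$ is feasible in (2.10), so $\|T\hat f_Q\|\le\delta$. Apply (2.11) to $h=(\hat f_Q-f)/2$, and use $r(0)\le r(\delta)$ and (2.9). □

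To treat classes of different shapes together, we consider hereafter the sequence model

$$Y_i=\theta_i+\sigma\varepsilon_i,\qquad i=1,2,\dots, \tag{2.12}$$

with $\theta\in H_3$, errors as in (2.1), and estimation error $\|\hat\theta-\theta\|$. Let $u_i$ be the $i$th unit vector.

Write $g\preceq\theta$ if $|g_i|\le|\theta_i|$ for all $i$. A set is *solid* if with $\theta$ it contains every $g\preceq\theta$. Sobolev ellipsoids, Besov bodies and sets of sparse vectors are solid. Given an estimator, let $\bar R(\theta)$ be its maximum mean squared error over $\{g:g\preceq\theta\}$ and all error laws. Let $\bar r(\theta)$ be the corresponding least error bound of level $1-\alpha$.

**Theorem 2.3.** *Let $\hat\theta$ be any estimator in (2.12).*

*(a) There are constants $c_i\in[0,1]$ such that $(c_iY_i)$ has mean squared error at most $2\bar R(\theta)$ for every $\theta$.*

*(b) There is a diagonal $Q=\operatorname{diag}(q_i)\ge0$ of trace 1 with the following property. Retain the $Y_i$ in order of decreasing $q_i$ until the remainder has $Q$-norm at most $2\tau$, and estimate the other coordinates by $0$. For every $\theta$ and every error law, the error is at most $7\bar r(\theta)$ with probability at least $1-\alpha$.*

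*Both comparisons therefore hold for the maxima over all solid sets simultaneously.*

Proof. (a) Put $L_n(c,\theta)=\sum_{i\le n}\{\sigma^2c_i^2+(1-c_i)^2\theta_i^2\}$. By compactness of $[0,1]^{\mathbb N}$, it suffices to satisfy $L_n(c,\theta^j)\le2\bar R(\theta^j)$ for one $n$ and finitely many $\theta^j$ with $\bar R(\theta^j)<\infty$. By the minimax theorem, it suffices to show for each probability vector $\pi$ that

$$\min_c\sum_j\pi_jL_n(c,\theta^j)\le2\sum_j\pi_j\bar R(\theta^j).$$

The left side is at most $\sum_{i\le n}\min(v_i,\sigma^2)$, where $v_i=\sum_j\pi_j(\theta_i^j)^2$.

Draw $J$ from $\pi$. Put $X_i=\pm\theta_i^J\min(1,\sigma/\sqrt{v_i})$ with independent random signs for $i\le n$, and $X_i=0$ otherwise. Then $X\preceq\theta^J$, and the covariance of $X$ is diagonal with entries $\min(v_i,\sigma^2)$, $i\le n$. By (2.3), an independent copy $X'$ may serve as $\sigma\varepsilon$. Since $X$ and $X'$ are exchangeable,

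$$\sum_j\pi_j\bar R(\theta^j)\ge E\|\hat\theta(X+X')-X\|^2\ge\tfrac14E\|X-X'\|^2=\tfrac12\sum_{i\le n}\min(v_i,\sigma^2).$$

(b) Argue as in Theorem 2.2 with $F=\{\theta/\sigma:\|\theta\|>\bar r(\theta)+\bar r(0)\}$, which is invariant under changes of sign. We get a diagonal $Q$ such that

$$\|g\|\le\bar r(\theta)+\bar r(0)\quad\text{if }g\preceq\theta\text{ and }\|g\|_Q\le\tau. \tag{2.13}$$

Suppose $\|\sigma\varepsilon\|_Q\le\tau$. The discarded part of $\theta$ has $Q$-norm at most $3\tau$, so by (2.13) its norm is at most $6\bar r(\theta)$.

If any coordinate is retained, let $q$ be the weight of the last one. Before that step the remainder of $Y$ had $Q$-norm above $2\tau$, so the remainder of $\theta$ had $Q$-norm above $\tau$. Shrink the latter to a vector $g$ with $\|g\|_Q=\tau$. All weights on its support are at most $q$, so $\tau/\sqrt q\le\|g\|\le2\bar r(\theta)$. The retained noise has norm at most $\tau/\sqrt q$. Hence the total error is at most $\sqrt{40}\,\bar r(\theta)$. □

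We now compute the price of adaptation as $\sigma\to0$. Put $N=\sigma^{-2}$ and $\Lambda=\log N$. Let $s=s(t)$ be a positive, continuously differentiable function on $(0,1)$, put $\beta=2s/(2s+1)$, and define

$$\Theta_t=\Big\{\theta:\ \sum i^{2s}\theta_i^2\le\sigma^2N^{t(2s+1)}\Big\},\qquad0<t<1.$$

Constant $s$ gives ellipsoids of fixed smoothness and unknown radius. The choice $s=(1-t)/(2t)$ gives ellipsoids of radius 1 and unknown smoothness.

If $t$ is known, retaining the first $\lfloor N^t\rfloor$ coordinates gives mean squared error at most $2\sigma^2N^t$ under every error law. Put

$$k_t=N^t\Lambda^{-1/(2s+1)},\qquad\rho_t^2=\sigma^2N^t\Lambda^\beta=\sigma^2k_t\Lambda,$$

so that $\Theta_t=\{\theta:\sum(i/k_t)^{2s}\theta_i^2\le\rho_t^2\}$.

For a family of estimators indexed by $\sigma$, let $r_t$ be the least error bound of level $1-\alpha$ over $\Theta_t$ and all laws in (2.1). Call $\psi:(0,1)\to(0,\infty]$ *attainable* if some family, not depending on $t$, satisfies

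$$\limsup_{\sigma\to0}\ r_t^2/\rho_t^2\le\psi(t)^{\beta}\quad\text{for every }t\in(0,1).$$

**Theorem 2.4.** *Every attainable measurable $\psi$ satisfies*

$$\int_0^1\frac{dt}{\psi(t)}\le\alpha. \tag{2.14}$$

*Conversely, every finite, positive, continuous $\psi$ on $[0,1]$ satisfying (2.14) is attainable, by an estimator that does not depend on the function $s$. In particular, the least attainable constant is $1/\alpha$.*

Proof. Let $\psi$ be attainable. Choose finitely many disjoint compact sets $S_j\subset(0,1)$, lying strictly to the right of $\inf\{t:\psi(t)<\infty\}$, and finite constants $\psi_j$ with $\psi<\psi_j$ on $S_j$. The integral in (2.14) is the supremum of the sums $\sum|S_j|/\psi_j$, so it suffices to bound these by $\alpha$.

For each $\sigma$ take the weights $q_i$ of (2.13). For $t\in S_j$ put

$$x_j(t)=k_t\psi_j^{-1/(2s+1)},\qquad a^2=\rho_t^2\psi_j^\beta=\sigma^2x_j(t)\Lambda\psi_j.$$

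The vector $au_i$ with $i=\lfloor x_j(t)\rfloor$ belongs to $\Theta_t$. There is a $t'<t$ with $\psi(t')<\infty$, so $\bar r(0)\le r_{t'}=o(\rho_t)$. Thus $a>r_t+\bar r(0)$ for small $\sigma$. By (2.13), $q_ia^2>\tau^2$, that is,

$$\Lambda\,x_j(t)\,q_{\lfloor x_j(t)\rfloor}>1/(\alpha\psi_j).$$

On compact subintervals of $(0,1)$ we have $\log x_j(t)=t\Lambda+O(\log\Lambda)$, with derivative $\Lambda+O(\log\Lambda)$. For small $\sigma$ the maps $x_j$ are therefore increasing there, and the sets $x_j(S_j)$ are disjoint subsets of $[1,\infty)$. Hence

$$1=\int_1^\infty q_{\lfloor x\rfloor}\,dx\ge(1-o(1))\sum_j\int_{S_j}\Lambda\,x_j(t)\,q_{\lfloor x_j(t)\rfloor}\,dt.$$

Fatou's lemma gives $\sum|S_j|/\psi_j\le\alpha$.

For the converse, put

$$q_i=\frac{z}{i\,\Lambda\,\psi(\log i/\Lambda)}\quad(i\le N),\qquad q_i=0\quad(i>N),$$

where $z$ makes the sum equal to 1. Then $z\to(\int dt/\psi)^{-1}\ge1/\alpha$. Let $\eta=\Lambda^{-1/6}$. Retain $Y_1,\dots,Y_{\hat k}$, where $\hat k$ is the least $k\ge0$ with

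$$\sum_{i>k}q_iY_i^2\le(1+2\eta)^2\tau^2.$$

Fix $t$, and write $k=k_t$ and $\rho=\rho_t$. By Markov's inequality, the two bounds

$$\|\sigma\varepsilon\|_Q\le(1+\eta)\tau,\qquad\sum_{i\le k/\eta^2}\varepsilon_i^2\le k/\eta^4 \tag{2.15}$$

hold except with probability $\alpha/(1+\eta)^2+\eta^2$, which is below $\alpha$ for small $\sigma$. Assume (2.15). The following estimates are uniform over $\Theta_t$.

*High frequencies.* We have $\sum_{i>k/\eta^2}\theta_i^2\le\eta^{4s}\rho^2$. Therefore $\sum_{i>k/\eta^2}q_i\theta_i^2=O(\eta^{2+4s}\sigma^2)\le\eta^2\tau^2$. It follows that $\hat k\le k/\eta^2$, and the retained noise contributes at most $\sigma^2k/\eta^4=\eta^2\rho^2$ to the squared error.

*Low frequencies.* The stopping rule and (2.15) give $\sum_{i>\hat k}q_i\theta_i^2=O(\sigma^2)$. Hence $\sum_{\hat k<i\le\eta k}\theta_i^2=O(\eta k\Lambda\sigma^2)=O(\eta\rho^2)$.

*Remaining frequencies.* Let $W=\{i>\hat k:\eta k<i\le k/\eta^2\}$. By (2.15), $\sum_Wq_i\varepsilon_i^2=O(\eta^{-5}/\Lambda)=O(\eta)$. The stopping rule now gives $\sum_Wq_i\theta_i^2\le(1+o(1))\tau^2$. Since $\log i/\Lambda\to t$ uniformly on $W$, we get

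$$\sum_W(k/i)\theta_i^2\le(1+o(1))\rho^2\psi(t).$$

By Hölder's inequality,

$$\sum_W\theta_i^2\le\Big(\sum_W(i/k)^{2s}\theta_i^2\Big)^{1-\beta}\Big(\sum_W(k/i)\theta_i^2\Big)^{\beta}\le(1+o(1))\rho^2\psi(t)^\beta.$$

All other contributions were $o(\rho^2)$. □

So far the unfavorable error law was allowed to depend on $\theta$, on $\sigma$ and on the estimator. For the rates this is unnecessary.

**Theorem 2.5.** *In each part below the error law is fixed, satisfies (2.1), and may be used in constructing the estimators.*

*(a) There is an independent, identically distributed sequence $\{\varepsilon_i\}$ with the following property. If a family of estimators has maximum mean squared error at most $\sigma^2N^{t+o(1)}$ on $\Theta_t$, then its mean squared error at $\theta=0$ is at least $\sigma^2N^{t-o(1)}$. Hence no family attains the first bound for two values of $t$.*

*(b) There is a sequence $\{\varepsilon_i\}$ such that, for every family of estimators, the set of $t$ for which $\|\hat\theta-\theta\|/\rho_t\to0$ in probability, uniformly on $\Theta_t$, has Lebesgue measure zero. In the trigonometric basis on the circle this error process is strictly stationary.*

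Proof. (a) For $j\ge1$ let $\varepsilon_i$ take each of the values $\pm2^j$ with probability $3/(\pi^2j^24^j)$, and let it be $0$ otherwise. Its variance is 1, and $P\{\varepsilon_i=0\}\ge3/4$.

Let $R$ be the maximum risk on $\Theta_t$. Take the least $j\ge1$ for which $a=\sigma2^j$ satisfies $a^2\ge8R$. Then $4^j\le N^{t+o(1)}$, so $au_i\in\Theta_t$ for all $i\le n$, where $n\ge N^{t-o(1)}$.

Under $\theta=au_i$, given $\varepsilon_i=0$, the data have the same law as under $\theta=0$, given $\varepsilon_i=2^j$. Therefore

$$E_0\{(\hat\theta_i-a)^2\mid\varepsilon_i=2^j\}\le4R/3\le a^2/4,$$

and so $E_0\{\hat\theta_i^2\mid\varepsilon_i=2^j\}\ge a^2/4$. Summing over $i\le n$ gives $E_0\|\hat\theta\|^2\ge3n\sigma^2/(4\pi^2j^2)$. Since $j=O(\Lambda)$, this proves (a).

(b) Let $p_m=1/(m\log m)$ for $m\ge2$. Take standard normal variables $\xi_i$, Bernoulli variables $B_m$ with mean $p_m$, and uniform angles $\varphi_m$, all independent. Put $\varepsilon_i=\xi_i$ for $i\le3$, and

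$$(\varepsilon_{2m},\varepsilon_{2m+1})=2^{-1/2}(\xi_{2m},\xi_{2m+1})+B_m\,p_m^{-1/2}(\cos\varphi_m,\sin\varphi_m).$$

Then (2.1) holds. The pairs are independent and rotation invariant, which gives stationarity. The process is Gaussian noise plus a sparse set of sinusoids with random phases.

Suppose the set $S$ in (b) has positive outer measure. Choose $t_0\in S$ and $t_1<1$ so that $S\cap[t_0,t_1]$ does too, and put $c=t_0/33$. By countable subadditivity there are $\sigma_0>0$ and $S'\subset S\cap[t_0,t_1]$, of outer measure $w>0$, such that

$$P_\theta\{\|\hat\theta-\theta\|^2>c\rho_t^2\}\le1/4\quad\text{for }t\in S',\ \theta\in\Theta_t,\ \sigma<\sigma_0.$$

Let $D=\{\|\hat\theta\|^2>c\rho_{t_0}^2\}$. Since $t_0\in S$, we have $P_0(D)\to0$.

Take $\sigma$ small, so that $(\log k_t)'\ge\Lambda/2$ on $[t_0,t_1]$. For $t\in S'$ let $m=m(t)=\lceil k_t/4\rceil$. Any $\theta$ supported on $\{2m,2m+1\}$ with $\|\theta\|^2=\sigma^2/p_m$ lies in $\Theta_t$. It also satisfies $\|\theta\|^2\ge t_0\rho_t^2/8>4c\rho_t^2$. As $\rho_t\ge\rho_{t_0}$, it follows that $P_\theta(D^c)\le1/4$.

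Give this $\theta$ a uniform random phase. Conditionally on $B_m=0$, the data then have their law under $\theta=0$ given $B_m=1$. Thus $(1-p_m)P_0(D^c\mid B_m=1)\le1/4$, and

$$P_0(D\mid B_m=1)\ge1/2.$$

Let $Z$ be the sum of the $B_m$ over the distinct values $m=m(t)$, $t\in S'$, and let $\mu=EZ$. The points of $[t_0,t_1]$ with a given value of $m(t)$ form an interval of length at most $4/(m\Lambda)\le4p_m$. Hence $\mu\ge w/4$. By the Cauchy–Schwarz inequality,

$$(\mu/2)^2\le\{E_0(Z1_D)\}^2\le(\mu+\mu^2)P_0(D).$$

So $P_0(D)\ge\mu/(4+4\mu)$ stays away from zero, a contradiction. □

**Remark.** The logarithm disappears if the $\varepsilon_i$ are independent and identically distributed; see Jahn (2022) for results of this kind. Indeed, by the maximal ergodic inequality, $\sum_{i\le n}\sigma^2\varepsilon_i^2\le n\tau^2$ holds for all $n$ with probability at least $1-\alpha$. Following Lepskii (1990), retain the first $\hat k$ coordinates, where $\hat k$ is the least $k$ such that $\sum_{k<i\le n}Y_i^2\le4n\tau^2$ for all $n>k$. Let $\theta\in\Theta_t$ and $k=\lceil N^t\rceil$. On the event above, $\hat k\le k$, and the ranges $i\le\hat k$, $\hat k<i\le k$ and $i>k$ contribute at most $k\tau^2$, $9k\tau^2$ and $k\tau^2$ to the squared error.

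Thus three error processes with the same reproducing kernel behave in three ways. For the Gaussian process, adaptation costs nothing in rate. For the process of Theorem 2.5(a), it costs nothing in probability but a power of $\sigma$ in mean square. For the process of Theorem 2.5(b), it costs a power of $\log(1/\sigma)$ even in probability. Li observed that the existence of the regularized solution depends on more than the covariance, and the same holds for the possibility of tuning it.
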